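# Passivity, Shape Locking, and Tunable Stiffness: Sharp Limits on Finite-Order Models of Layer Jamming-based Continuum Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer jamming lets a continuum robot lock its shape and tune its stiffness by means of a vacuum. Fan, Yi and Liu captured both effects with one friction state per joint, but their model can generate work when the pressure varies. This paper shows that no finite number of extra states removes this defect. We consider all models with $d$ internal states that depend continuously on the motion. A model is *passive* if only bounded work can be extracted from it under arbitrary pressure signals. It *locks* if its stiffness law survives every temporary increase of the vacuum. We prove that a passive, exactly locking model of order $d$ exists if and only if the stiffness matrix is a nondecreasing step function of pressure whose jumps have total rank at most $d$. Suppose instead that the stiffness of each of $n$ joints rises continuously by $\Delta$. Then every exactly locking model of finite order can be made to release, in each pumping cycle of amplitude $r$, any energy below $n\Delta r^2/2$. The small-signal law of Fan, Yi and Liu attains this bound. In the same setting we find the exact order that passivity requires when a relative stiffness error is allowed, and give lower bounds that tolerate drift.

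## I. Introduction

### A. Background and Related Work

A layer jamming (LJ) sheath stiffens a continuum robot by pressing thin sheets together [2]. Fan, Yi and Liu [1] posed the problem of finding a simple dynamic model that explains both shape locking and variable stiffness. Their solution couples a rigid-link robot to LuGre friction in port-Hamiltonian form, with the vacuum pressure as an input. Their analysis keeps that input constant.

The Hamiltonian of [1] depends on the pressure. If the robot is bent while soft, evacuated, and straightened while stiff, the model returns more work than it received. A frictional brake cannot do this, and passivity arguments no longer apply once the pressure varies. It is natural to try to repair the model with more internal states.

Related difficulties are known for particular laws. Georgiou, Jabbari and Smith [3] showed that the usual laws for an adjustable spring are active, and derived a lossless one from a lever with a movable fulcrum; see also [4]. Passive variable impedance remains a subject of research [5]. In contact mechanics, simplified laws with load-dependent stiffness can generate energy [6], and incremental laws can accumulate deformation under cyclic loading [7]. Laws that remember the loading path are also classical, both for elastic contacts [8] and for solidifying materials [9].

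To our knowledge, none of this work bounds the memory needed by an *arbitrary* model. We address two problems.

- **P1** *Model order:* How many states does a passive, locking model need for a given stiffness law?
- **P2** *Generated energy:* With fewer states, how small can the violation of passivity be made?

### B. Contributions

1. We characterize the stiffness laws that have a passive, exactly locking model of order $d$ (Corollary 1). No nonconstant continuous law has one.
2. For continuous tuning that acts equally on all joints, we find the exact minimal order for each relative stiffness error (Corollary 2).
3. For the same tuning, we bound the generated energy from below in terms of the order, the stiffness error and the drift (Proposition 3). Without drift, the bound is attained whenever $n$ divides $d$. With neither error nor drift, it does not depend on $d$.
4. We give a memory bound for finite-state models that needs no continuity (Proposition 4), and show that the energy bound applies to the nonlinear model of [1] (Proposition 5).

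The use of antipodal inputs comes from the theory of nonlinear widths [10], and the sign functions in Proposition 3 come from Pinkus's proof of the Hobby–Rice theorem [11]. Our optimal models are discrete forms of the laws in [8], [9]. The new step is a mechanical cycle that converts any two indistinguishable loading histories into work.

### C. Paper Organization and Notation

*Organization.* Section II defines the model class. Section III proves the bounds. Section IV applies them to [1], and Section V concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $a_+=\max(a,0)$. The $i$-th entry of a vector $x_j$ is $x_{j,i}$. We use the Borsuk–Ulam theorem [12]: every continuous map from the sphere $S^d$ to $\mathbb R^d$ takes the same value at some pair of antipodal points.

## II. Dynamic Modeling

### A. Preliminary of the LuGre-based Model

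Let $q\in\mathbb R^n$ be the joint angles and $u\in[0,\bar u]$ the vacuum pressure. In the Euler–Lagrange form of the model in [1], the internal torque is

$$
\begin{aligned}
\tau&=\alpha_1\sin\Big(\sum_i q_i\Big)\mathbf 1_n+\alpha_2(u)q+\phi(u)(\sigma_0z+\sigma_1\dot z+\sigma_2\dot q),\\
\dot z_i&=\dot q_i-\sigma_0\frac{|\dot q_i|}{\rho(\dot q_i)}z_i,\qquad z(0)=0 .
\end{aligned}\tag{1}
$$

Here $\sigma_0>0$, the functions $\alpha_2,\phi,\rho$ are continuous, and $\rho\ge\mu_C>0$. The stiffness found in [1] is

$$K(u)=K_{\rm b}+k(u)I_n,\tag{2}$$

with $K_{\rm b}=\alpha_1\mathbf 1_{n\times n}$ and $k=\alpha_2+\sigma_0\phi$. Inertial torques do no net work between two states of rest, so we study the map $(q,u)\mapsto\tau$.

### B. Assumptions and Model Class

Fix an amplitude $r>0$ and a speed limit $\bar v>0$, and put $\mathcal C=[-r,r]^n$.

**Assumption 1.** An *input* is a $C^1$ pair $(q,u)$ on a finite time interval, starting from $(0,0)$. It satisfies $q\in\mathcal C$ and $|\dot q_i|\le\bar v$, and $u\in[0,\bar u]$ has finitely many monotone pieces. A *model* is a causal map from inputs to bounded measurable torques $\tau$.

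An input is *at rest* when $\dot q=0$ and $\dot u=0$.

**Definition 1** (*Order*). A model has order $d$ if there is a causal map from inputs to states $z(t)\in\mathbb R^d$ with the following properties.

- **(a)** Suppose that two inputs have the same pressure signal, are at rest at time $T$, have the same $z(T)$, and coincide from $T$ on. Then their torques coincide after $T$.
- **(b)** For each pressure signal and each $T$, the state $z(T)$ depends continuously on $q|_{[0,T]}$ in the $C^1$ norm.

This covers every system $\dot z=f$, $\tau=h$ in which $f$ and $h$ are continuous functions of $(t,z,q,\dot q,u,\dot u)$, provided that $f$ is locally Lipschitz in $z$ and solutions exist for all inputs. It also allows pressure-triggered resets and arbitrary dependence on the pressure history, which is not counted in $d$.

**Definition 2** (*Passivity*). A model is passive if the work $W=\int\tau^\top\dot q\,dt$ is bounded below over all inputs.

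This notion is weak, since it permits a precharged energy tank.

A *history* is an input, possibly empty, that ends at rest at $(0,0)$. A *pump cycle* is a continuation of a history that also ends at rest at $(0,0)$, and along which $u$ is first nondecreasing and then nonincreasing. The cycle *releases* the energy $-W$, computed over that cycle. If every history can be followed by a pump cycle releasing at least a fixed $c>0$, then iteration shows that the model is not passive.

**Definition 3** (*Locking*). A time interval $[s,t]$ is a *hold* at level $u_*$ if $u(s)=u(t)=u_*$ and $u\ge u_*$ on $[s,t]$. Let $K(u)$ be symmetric, and let $\varepsilon(u)\ge0$ and $\eta\ge0$. A model locks with stiffness $K$ and accuracy $(\varepsilon,\eta)$ if, on every hold and for every joint $i$,

$$\big|\tau_i(t)-\tau_i(s)-[K(u_*)(q(t)-q(s))]_i\big|\le\varepsilon(u_*)\,|q_i(t)-q_i(s)|+\eta .\tag{3}$$

It locks *exactly* if $\varepsilon=\eta=0$. For a model of order $d$, a hold is *short* if no joint travels more than $2(d+1)r$ during it.

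**Remark 1.** At constant pressure, (3) says that the stiffness is $K$. If $K$ is invertible, exact locking also says that restoring the load and the pressure restores the shape, provided that the vacuum was never weakened in between. This extends the constant-pressure notion of [1]. The model (1) has this property to first order on short holds (Proposition 5). The term $\varepsilon$ allows a stiffness error, and $\eta$ allows drift, hysteresis and viscous torque.

Several results concern the tuning law of [1].

**Assumption 2.** The stiffness has the form (2), where $K_{\rm b}$ is symmetric, $k$ is continuous and nondecreasing, and $\Delta:=k(\bar u)-k(0)>0$.

### C. A Passive Model with Clutched Springs

Call $E\subset(0,\bar u]$ an *upper set* if $u\in E$ implies $[u,\bar u]\subset E$. Take a symmetric matrix $A$, vectors $a_1,\dots,a_d\in\mathbb R^n$ and upper sets $E_1,\dots,E_d$. Let $s_l(t)=\sup\{s\le t:u(s)\notin E_l\}$, and define

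$$z_l(t)=a_l^\top[q(t)-q(s_l(t))],\qquad \tau=Aq+\sum_{l=1}^d a_lz_l .\tag{4}$$

Spring $l$ engages without stress when the pressure enters $E_l$. It loses its energy when the pressure leaves $E_l$.

**Proposition 1.** *The model (4) has order $d$, is passive, and locks exactly with stiffness*

$$K(u)=A+\sum_{l:\,u\in E_l}a_la_l^\top .\tag{5}$$

*Proof.* The times $s_l$ depend only on the pressure, which gives Definition 1(b). For $t>T$, either $u\in E_l$ throughout $[T,t]$, so that $z_l(t)=z_l(T)+a_l^\top[q(t)-q(T)]$, or else $s_l(t)\ge T$. This gives Definition 1(a).

On a hold at a level in $E_l$, the time $s_l$ is constant, so $z_l$ changes by $a_l^\top[q(t)-q(s)]$. On any other hold, $z_l$ vanishes at both ends. This proves exact locking.

Finally, $u\in E_l$ on finitely many maximal time intervals. On such an interval, with endpoints $t'\le t''$, spring $l$ receives the work $\frac12\big(a_l^\top[q(t'')-q(t')]\big)^2\ge0$. Elsewhere it receives none. Hence $W\ge\frac12q^\top Aq$, evaluated at the final shape, and this is bounded below on $\mathcal C$. ∎

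## III. Limits of Finite-Order Models

### A. The Test Cycle

Fix a history and pressure levels $u_0<\dots<u_N$. Write $K_j=K(u_j)$ and $\varepsilon_j=\varepsilon(u_j)$. For $x,y\in\mathcal C^N$, put $x_0=x_{N+1}=y_0=y_{N+1}=0$. The pump cycle $\Gamma(x,y)$ has two phases.

- *Evacuation.* For $j=0,\dots,N$, raise the pressure to $u_j$ at fixed shape, then move along a straight line from $x_j$ to $x_{j+1}$. This phase ends at a time $T_*$ with $q=0$.
- *Venting.* For $j=N,\dots,0$, lower the pressure to $u_j$ at fixed shape, then move along a straight line from $y_{j+1}$ to $y_j$, arriving at a time $t_j$. Finally, lower the pressure to zero.

Every step, even an idle one, uses the same smooth monotone time profile. The profile is flat at both ends and slow enough to respect $\bar v$. Thus the pressure signal does not depend on $(x,y)$, and the motion is linear in $(x,y)$.

By causality, the state at $T_*$ is a function $Z(x)$ of $x$ alone. It is continuous by Definition 1(b). Define $\psi(a)=a|a|$ and

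$$Q(x)=\frac12\sum_{j=1}^N x_j^\top(K_j-K_{j-1})x_j,\tag{6}$$

$$R(x)=\sum_{j=0}^N\sum_{i=1}^n\Big[\frac{\varepsilon_j}{2}\,|\psi(x_{j+1,i})-\psi(x_{j,i})|+\eta\,|x_{j+1,i}-x_{j,i}|\Big].\tag{7}$$

**Lemma 1.** *Let the model satisfy Definition 1(a), and suppose that $Z(x^+)=Z(x^-)$. Write $x^\pm=y\pm w$, and assume (3) on the holds within the two cycles $\Gamma(x^\pm,y)$.*

- **(a)** *If $y=0$, one of these cycles releases at least $Q(w)-R(w)$.*
- **(b)** *If $\varepsilon=0$, one of these cycles releases at least $Q(w)-4nNr\eta$.*

*Proof.* Put $g_j=\tau(t_j)-K_jy_j$. The two cycles have the same state at $T_*$ and coincide afterwards, so $g_j$ is the same for both.

Let $x$ be $x^+$ or $x^-$. If $s$ is an instant of either move at level $u_j$, then $[s,t_j]$ is a hold. By (3),

$$\tau(s)=K_jq(s)+g_j+e(s),\qquad |e_i(s)|\le\varepsilon_j|q_i(s)-y_{j,i}|+\eta .$$

No work is done while only the pressure changes. Integrating over the moves, and using the symmetry of $K_j$, gives

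$$-W=Q(x)-Q(y)-\sum_{j=0}^Ng_j^\top\big[(x_{j+1}-y_{j+1})-(x_j-y_j)\big]-\int e^\top\dot q\,dt .\tag{8}$$

Average (8) over the two cycles. The sum cancels because $x-y=\pm w$. The average of $Q(y\pm w)-Q(y)$ is $Q(w)$.

It remains to bound the integral. If $y=0$, only the evacuation phase contributes. Each coordinate is monotone during a move, and $\psi/2$ is a primitive of $|a|$, so the integral is at most $R(\pm w)=R(w)$. If $\varepsilon=0$, it is at most $\eta$ times the total travel of all joints. Each joint travels at most $2Nr$ in each phase, which gives (b). ∎

### B. Limit 1: Model Order

**Proposition 2.** *Choose any levels $u_0<\dots<u_N$, and let $B$ be block diagonal with blocks*

$$B_j=K_j-K_{j-1}-(\varepsilon_j+\varepsilon_{j-1})I_n,\qquad j=1,\dots,N .$$

*Suppose that $B$ has at least $d+1$ positive eigenvalues, counted with multiplicity, and let $\lambda$ be the $(d+1)$-th largest. If $\eta<\lambda r/(4\sqrt{n(d+1)})$, then no model of order $d$ that satisfies (3) on short holds is passive.*

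*Proof.* Choose $d+1$ orthonormal eigenvectors of $B$ with eigenvalues at least $\lambda$, each supported in one block. The sphere of radius $r$ in their span lies in $\mathcal C^N$. After any history, the Borsuk–Ulam theorem gives a point $x$ on this sphere with $Z(x)=Z(-x)$.

At most $d+1$ of the vectors $x_j$ are nonzero. Hence all holds within $\Gamma(\pm x,0)$ are short, and $|x|_1\le r\sqrt{n(d+1)}$. Since $|\psi(a)-\psi(b)|\le a^2+b^2$,

$$R(x)\le\frac12\sum_{j=1}^N(\varepsilon_j+\varepsilon_{j-1})|x_j|^2+2\eta|x|_1 .$$

By Lemma 1(a), one of the two cycles releases at least

$$\tfrac12x^\top Bx-2\eta|x|_1\ \ge\ \tfrac12\lambda r^2-2\eta r\sqrt{n(d+1)}>0 .$$

This bound does not depend on the history, so the model is not passive. ∎

**Corollary 1.** *A passive model of order $d$ that locks exactly with stiffness $K$ exists if and only if $K$ has the form (5). In particular, $K$ takes at most $d+1$ values, and it is constant if it is continuous.*

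*Proof.* Sufficiency is Proposition 1. For necessity, we first show that $K$ is nondecreasing in the semidefinite order.

Suppose that $a^\top(K_1-K_0)a<0$ for some levels $u_0<u_1$ and some $a\in\mathcal C$. Use the cycles $\Gamma(0,\pm a)$ with $N=1$. The derivation of (8) applies with $e=0$. Each $g_j$ equals the torque at level $u_j$ during evacuation, so by causality it does not depend on the sign of $a$. The average released energy is therefore $-Q(a)>0$ after every history, which contradicts passivity.

Proposition 2 now gives $\sum_j\operatorname{rank}(K_j-K_{j-1})\le d$ for every choice of levels. Thus $K$ is a nondecreasing step function with at most $d+1$ values. Writing its jumps as sums of positive semidefinite rank-one matrices gives (5), with $A=K(0)$ and with any unused $a_l$ set to zero. ∎

**Corollary 2.** *Let Assumption 2 hold with $k(0)>0$, and let $0<\delta<1$. The least order of a passive model that locks with accuracy $(\delta k,0)$ is*

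$$d_\star=n\left(\left\lceil\frac{\ln\big(k(\bar u)/k(0)\big)}{\ln\big((1+\delta)/(1-\delta)\big)}\right\rceil-1\right).\tag{9}$$

*Proof.* Put $\kappa=k(\bar u)/k(0)$, $\theta=(1+\delta)/(1-\delta)$ and $m=d_\star/n$. Then $\theta^m<\kappa\le\theta^{m+1}$.

If $m\ge1$, choose levels with $k(u_j)=k(0)\kappa^{j/m}$ for $j=0,\dots,m$. Every block

$$B_j=[(1-\delta)k(u_j)-(1+\delta)k(u_{j-1})]I_n$$

is positive definite. Proposition 2 therefore excludes all orders below $nm$.

Conversely, for $l=0,\dots,m$, set $\hat k(u)=(1+\delta)k(0)\theta^l$ when $\theta^l<k(u)/k(0)\le\theta^{l+1}$. Use $l=0$ also when $k(u)=k(0)$. Then $|\hat k-k|\le\delta k$. The stiffness $K_{\rm b}+\hat kI_n$ has $m$ jumps of rank $n$, so Proposition 1 realizes it with order $nm$. ∎

**Remark 2.** Proposition 2 uses (3) only on holds whose pressure stays in $[u_0,u_N]$. Under Assumption 2, these levels can be placed in any interval on which $k$ increases. Exact locking is thus incompatible with passivity and finite order even if it is required only for arbitrarily small pressure variations.

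### C. Limit 2: Generated Energy

**Proposition 3.** *Let Assumption 2 hold, let $\varepsilon$ be constant, and put*

$$\mathcal E=\tfrac12n\Delta r^2-(n+d)(\varepsilon r^2+2\eta r).\tag{10}$$

- **(a)** *Consider any model of order $d$ that satisfies (3) on short holds. For every $\mathcal E'<\mathcal E$, every history can be followed by a pump cycle that releases more than $\mathcal E'$.*
- **(b)** *If $\eta=0$ and $n$ divides $d$, there is a model of order $d$ that locks with accuracy $(\varepsilon,0)$ and in which no pump cycle releases more than $\mathcal E_+$. This model is passive if $\mathcal E\le0$.*

*Proof.* (a) Choose levels with $k(u_j)=k(0)+j\Delta/N$. We construct a $d$-sphere of motions that have nearly full amplitude and few reversals.

For $\xi\in S^d$, divide $[0,1]$ into consecutive intervals of lengths $\xi_0^2,\dots,\xi_d^2$. Let $f_\xi$ equal $\operatorname{sign}\xi_l$ on the $l$-th interval. The map $\xi\mapsto f_\xi\in L^1[0,1]$ is odd and continuous, and $f_\xi$ changes sign at most $d$ times.

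Divide $[0,1]$ into $n$ equal blocks, and each block into $N$ equal cells. Let $x_{j,i}(\xi)$ be $r$ times the mean of $f_\xi$ on cell $j$ of block $i$. This defines an odd continuous map $S^d\to\mathcal C^N$. By the Borsuk–Ulam theorem, some $x=x(\xi)$ satisfies $Z(x)=Z(-x)$.

At most $d$ cells contain a sign change, and all other entries of $x$ equal $\pm r$. Therefore

$$Q(x)\ge\frac{\Delta}{2N}(nN-d)r^2 .$$

Let $d_i$ be the number of sign changes inside block $i$, so that $\sum_id_i\le d$. Let $\Psi$ be the identity or $\psi$. We claim that the sequence

$$0,\ \Psi(x_{1,i}/r),\ \dots,\ \Psi(x_{N,i}/r),\ 0$$

has total variation at most $2(1+d_i)$.

To see this, list the successive values of $f_\xi$ in block $i$, cell by cell, and add a zero at each end. This list has variation $2(1+d_i)$. For a cell of constant sign, the required term is already in the list. For any other cell, insert the term between two consecutive opposite signs of that cell. It lies in $[-1,1]$, so the variation is unchanged. Passing to a subsequence cannot increase variation, which proves the claim.

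Thus joint $i$ travels at most $2(1+d_i)r$, all holds within $\Gamma(\pm x,0)$ are short, and

$$R(x)\le(n+d)(\varepsilon r^2+2\eta r).$$

Lemma 1(a) gives a cycle that releases at least $\mathcal E-d\Delta r^2/(2N)$. It remains to take $N$ large.

(b) Write $d=mn$, $h=k-k(0)$ and $c=(h-2(m+1)\varepsilon)_+$. In (4), take $A=K(0)+\varepsilon I_n$. For each joint and each $l=1,\dots,m$, use a spring of stiffness $2\varepsilon$ on that joint, engaged on $\{u:h(u)>2l\varepsilon\}$. Add the memoryless torque $c(u)q$.

This model locks exactly with stiffness $K(0)+\hat hI_n$, where

$$\hat h=\varepsilon+2\varepsilon\,\#\{1\le l\le m:h>2l\varepsilon\}+c .$$

If $h\le2(m+1)\varepsilon$, then $\hat h$ is the midpoint of an interval of length $2\varepsilon$ containing $h$. Otherwise $\hat h=h-\varepsilon$. Hence $|\hat h-h|\le\varepsilon$.

In a pump cycle, the term $Aq$ does no net work, and the springs receive nonnegative work. Integration by parts shows that the last term releases

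$$\tfrac12\int|q|^2\,dc(u(t))\le\tfrac12nr^2c(\bar u)=\mathcal E_+ ,$$

since $c(u(t))$ rises once and then falls. If $\mathcal E\le0$, then $c=0$ and Proposition 1 gives passivity. ∎

**Remark 3.** For exact locking, $\mathcal E=\frac12n\Delta r^2$ for every $d$. The model in (b) is then $\tau=K(u)q$, which is the quasi-static linearization of (1). So no exactly locking model of finite order has a smaller worst-case energy per pump cycle than the small-signal law of [1].

**Remark 4.** If $\varepsilon=0$ and $\eta>0$, passivity requires $n+d\ge n\Delta r/(4\eta)$. Accuracy $(\eta/(2r),0)$ implies accuracy $(0,\eta)$, so (b) gives a passive model with $n+d=n\lceil\Delta r/\eta\rceil$. For pure drift, the bounds thus agree within a factor of four, up to rounding. We do not determine the exact constant in this case.

### D. Limit 3: Finite Memory

A digital model need not satisfy Definition 1(b). A counting argument then replaces the topological one.

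**Proposition 4.** *Let Assumption 2 hold. Consider a passive model that locks with accuracy $(0,\eta)$, where $\eta>0$, and satisfies Definition 1(a) with a state taking at most $S$ values. Then $\ln S\ge nN/8$ for every positive integer $N<\Delta r/(32\eta)$.*

*Proof.* Use the levels from Proposition 3. Hoeffding's inequality [13] states that a sum of $L$ independent fair bits is at most $L/2-t$ with probability at most $e^{-2t^2/L}$, for $t\ge0$. Hence a Hamming ball of radius $nN/4$ contains at most a fraction $e^{-nN/8}$ of $\{\pm r\}^{nN}$. Greedy selection gives at least $e^{nN/8}$ points, any two of which differ in more than $nN/4$ entries.

If $S<e^{nN/8}$, then after any history two of these points have the same value of $Z$. Their half-difference $w$ satisfies $Q(w)\ge n\Delta r^2/8$. By Lemma 1(b), some cycle releases at least $n\Delta r^2/8-4nNr\eta>0$. This contradicts passivity. ∎

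## IV. Application to the LuGre-based Model

### A. Energy Generated by the Nonlinear Model

**Proposition 5.** *Consider (1) under Assumption 2, with $r\le1$ and $\bar v=r^2$. The model has order $n$ and satisfies (3) on short holds with $\varepsilon=0$ and $\eta=O(r^2)$. Consequently, every history can be followed by a pump cycle that releases at least $\frac12n\Delta r^2-O(r^3)$. The implied constants depend only on the model, which is therefore not passive for small $r$.*

*Proof.* The equation for $z$ is affine, with coefficients continuous in $\dot q$, so Definition 1 holds with $d=n$. The slip $\zeta=q-z$ satisfies

$$\dot\zeta_i=\sigma_0\frac{|\dot q_i|}{\rho(\dot q_i)}(q_i-\zeta_i),\qquad\zeta_i(0)=0 .$$

Hence $|\zeta_i|\le r$ and $|z_i|\le2r$. During a short hold, $\zeta_i$ changes by at most $4(n+1)\sigma_0r^2/\mu_C$. Both $\dot q$ and $\dot z$ are $O(r^2)$, so

$$\tau=K(u)q-\sigma_0\phi(u)\zeta+O(r^2).$$

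The pressure is the same at both ends of a hold, which gives (3). Now apply Proposition 3(a). ∎

This is consistent with the passivity of LuGre friction at constant pressure [14].

### B. Discussions

*1) Orders for the platform of [1].* That robot has $n=6$. Its fitted stiffness, about $110.98+29.11\sqrt u$ N/m on $0$–$40$ kPa, varies by a factor of $2.66$. Taking this factor as $k(\bar u)/k(0)$ in (9) gives the following orders.

| Relative stiffness error | 24% | 10% | 5% | 1% |
|---|---|---|---|---|
| Least passive order | 6 | 24 | 54 | 288 |

With the six states of [1], a passive model without drift cannot do better than about 24%.

*2) Each requirement matters.* The law $\tau=K(u)q$ locks exactly with no state, but is not passive. For $n=1$ and $k>0$, the lever of [3],

$$\dot z=\sqrt{k(u)}\,\dot q,\qquad\tau=\sqrt{k(u)}\,z,$$

is passive and has stiffness $k(u)$ at every constant pressure. It does not lock, because a closed cycle changes $z$ by $\oint\sqrt{k(u)}\,dq$.

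Under Assumption 2, both properties are available with infinite memory:

$$\tau(t)=K(0)q(t)+\int_0^{\bar u}[q(t)-q(s_c(t))]\,dk(c),$$

where $s_c(t)$ is the last time up to $t$ at which $u\le c$. Passivity and exact locking follow by integrating the proof of Proposition 1 over $c$. This is the type of law used in [8], [9].

*3) The role of the pump.* Definition 2 treats the vacuum as a brake. If a real sheath changes volume as it bends, the pump can also do work on it. Proposition 3 then bounds from below the energy that a finite-order locking model must attribute to the pump. Which description fits a given sheath is an experimental question.

## V. Concluding Remarks

A model of layer jamming whose finitely many states depend continuously on the motion cannot be passive, lock exactly, and have a continuously tunable stiffness. Clutched springs realize every stiffness law that such a passive, exactly locking model can have. They also attain the least order for a given relative error under the tuning law of [1]. If that law must be kept exactly, the small-signal model of [1] already generates the least possible worst-case energy per pump cycle. The exact order needed when drift is allowed remains open.
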